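# The Price of Summing Local Statistics in Distributed Quickest Detection of Attacks with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of data injection is studied in a network of $N$ one-bit sensors observing a common parameter, where $N_{\mathcal A}\ge2$ sensors are insecure and the injected values are unknown. To obtain a detector computable by running consensus, Zhang and Wang let each sensor search for its own attack time and summed the results. We ask how much a detector must lose if it thresholds a sum of local statistics, each an arbitrary function of the time and of one sensor's entire record. The regret is the worst-case excess of Lorden's delay, in nats, over $\ln\kappa$, where $\kappa$ is the required false alarm period. We determine the optimal regret up to a bounded term. For centralized detectors it is $\frac12N_{\mathcal A}\ln\ln\kappa$, whether the common parameter is known or not, provided that in the latter case some sensor is secure. For sums of local statistics it is $(\frac32N_{\mathcal A}-1)\ln\ln\kappa$ when the parameter is known and $(\frac32N-1)\ln\ln\kappa$ when it is unknown. For a known parameter, we also show that three sums suffice to recover the centralized regret.

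## I. Introduction

Sensor networks used for estimation often keep one bit of each measurement and can protect only some of their nodes. An adversary who adds a bias at the other nodes corrupts the estimate, so the network has to notice the attack quickly. In general it knows neither the parameter being estimated nor the injected values.

Without a fusion center, the quantity that a network computes most easily is a sum over its sensors. The generalized Cumulative Sum (GCUSUM) statistic is not such a sum, because it maximizes over an attack time shared by all sensors. The usual remedy, due to Mei [2], is to maximize at each sensor and add afterwards. Zhang and Wang [1] use this relaxation in their distributed approximate GCUSUM (DAG-CUSUM). They observe a performance loss in simulations, name the relaxation as its likely cause, and leave its effect uncharacterized.

In this paper, we ask whether better local statistics could avoid the loss. We optimize over all local statistics, with no restriction on memory, precision or computation, and find the exact coefficient of the loss that remains.

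### A. Summary of Results

We call a detector *additive* if it stops when a sum of local statistics reaches a threshold. The optimal regret is $c^*\ln\ln\kappa+O(1)$, with $c^*$ as follows.

| Unknown quantities | All detectors | Additive detectors |
|---|---|---|
| Injected values | $N_{\mathcal A}/2$ | $3N_{\mathcal A}/2-1$ |
| Injected values and common parameter | $N_{\mathcal A}/2$ | $3N/2-1$ |

The first row is the limit of long secure time analyzed in [1]. In that limit the DAG-CUSUM is additive, for any weight matrix and any number of message-passing rounds. No tuning of it, and no change of its local statistics, can therefore avoid an extra regret of $(N_{\mathcal A}-1)\ln\ln\kappa$.

The second row shows that an unknown common parameter leaves the centralized coefficient unchanged. For additive detectors, it raises the coefficient by $3/2$ for every secure sensor, although these sensors are never attacked.

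The reason is that a sum cannot check whether its terms describe the same attack. An additive detector that reacts promptly to real attacks must also react to records assembled from different attacks, and we count the false alarms that this causes. For a known parameter, we then remove the loss with two further sums, which measure the disagreement among the local estimates of the attack time.

### B. Related Work

The sum of local CUSUM statistics is first-order optimal [2]. Related sums and voting rules, which are also additive, are studied in [3], [4]. Centralized rules that exploit the common change time are given in [5], [6]. For centralized detection with a known pre-change law, the cost of $\frac12\ln\ln\kappa$ per unknown post-change parameter is classical; see [7], [8] and the recent survey [9, eq. (37)]. The upper left entry of the table is thus not new. Unknown pre-change parameters are treated in [10]–[12].

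The closest works are [1] and [6]. Fellouris and Sokolov [6] prove that centralized rules have bounded excess delay over finitely many alternatives, and contrast this with the first-order guarantee for the rule of [2]. These works examine particular local statistics. To our knowledge, no earlier lower bound separates all additive detectors from centralized ones. Our proof uses the choice of a history with few false alarms, as in Lai [13], and the exchange property of threshold functions [14], [15]. The mixture statistics in our upper bounds are standard [7], [13].

Section II states the problem. Section III proves the lower bounds, and Section IV constructs detectors that attain them. Section V concludes.

## II. Problem Statement and Background

### A. Problem Statement

We use the model of [1]. The sensor set $\mathcal N=\{1,\dots,N\}$ consists of a secure set $\mathcal S$ of size $N_{\mathcal S}$ and an insecure set $\mathcal A=\{1,\dots,d\}$, where $d=N_{\mathcal A}\ge2$. Each sensor compares a noisy measurement of $\theta$ with a threshold $\tau$. The noise samples are independent, with a continuous and strictly increasing cdf $F$. Without an attack, the bits $u_j^{(i)}$ are therefore independent Bernoulli variables with mean

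$$p(\theta)=1-F(\tau-\theta).$$

An attack after time $t\ge0$ adds $\mu_j\in[b,\bar b]$ to the measurements of each $j\in\mathcal A$, where $0<b<\bar b<\infty$. For $i>t$, the mean of $u_j^{(i)}$ is then

$$x_j=p(\theta+\mu_j)\quad(j\in\mathcal A),\qquad x_j=p(\theta)\quad(j\in\mathcal S).$$

We identify the attack with the vector $x$. Before time $1$, there is a secure period of any finite length $M\ge0$. A *history* of length $t$ is a realization of all bits up to time $t$, including those of the secure period.

### B. Quickest Detection

A detector is a stopping time $T\ge1$ of the filtration $\mathcal F_t$ generated by the bits. Lorden's delay [16] is

$$J_x(T)=\sup_{t\ge0}\ \operatorname{ess\,sup}\ \mathbb E_t\big[(T-t)^+\mid\mathcal F_t\big].$$

Every history has positive probability. The essential supremum is thus a maximum over all histories, and it does not depend on the pre-attack law. Let $D(\cdot\|\cdot)$ be the binary Kullback–Leibler divergence. We consider two problems.

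*Problem I.* The parameter $\theta$ is known, and $\mathbb E_\infty T\ge\kappa$ is required. Set

$$I(x)=\sum_{j\in\mathcal A}D(x_j\|p(\theta)).$$

*Problem II.* The parameter $\theta$ is unknown, $N_{\mathcal S}\ge1$, and $\mathbb E_\infty T\ge\kappa$ is required for every $\theta\in\mathbb R$. Delays are evaluated for $\theta$ in a fixed compact interval of positive length. With $\bar x=N^{-1}\sum_jx_j$, set $I(x)=\sum_{j\in\mathcal N}D(x_j\|\bar x)$. For every $r\in(0,1)$,

$$\sum_{j\in\mathcal N}D(x_j\|r)=I(x)+N\,D(\bar x\|r).\tag{1}$$

In both problems, $I(x)$ is the smallest divergence from the post-attack law to an admissible pre-attack law. Hence $\ln\kappa/I(x)$ is the first-order lower bound on $J_x$ [16]. We define the *regret* by

$$\Delta(T)=\sup_x\ I(x)J_x(T)-\ln\kappa .$$

### C. Additive Detectors

**Definition 1.** A detector is *additive* if

$$T=\min\Big\{K\ge1:\ \sum_{j\in\mathcal N}g_{j,K}\ge0\Big\},$$

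where $g_{j,K}$ is any real function of the bits of sensor $j$ up to time $K$.

The functions may depend on $\kappa$, so they absorb the threshold. Let $\Delta_{\rm all}$ and $\Delta_{\rm add}$ be the infima of $\Delta(T)$ over all detectors and over additive detectors, subject to the false alarm constraint.

Any deterministic linear consensus scheme applied to locally computed inputs gives an additive detector at each sensor. In particular, let $M\to\infty$ in the DAG-CUSUM. Its shared estimates of $p(\theta)$ converge to $p(\theta)$, and its two secure-data terms are $O(1/M)$. The statistic at sensor $j$ tends to

$$\sum_{i\in\mathcal A}\sum_{l\le K}\big(\bar{\mathbf W}^{Q(K-l+1)}\big)_{ji}\,\xi_i^{(l)},$$

where $\bar{\mathbf W}$ is the weight matrix, $Q$ is the number of rounds, and the CUSUM increment $\xi_i^{(l)}$ depends only on sensor $i$. This limit is additive. For finite $M$, the DAG-CUSUM feeds consensus values back into its local statistics and falls outside Definition 1.

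### D. Local Likelihood Ratios

Throughout, $h=\ln\kappa$ is sufficiently large. The positive constants $c,C$ may change from line to line and do not depend on $\kappa$, $M$, $x$ or the detector. For a baseline $r$, a compact interval $Z\subset(0,1)$ and $0\le t\le K$, define

$$L_j(t,K;z)=\sum_{i=t+1}^K\Big[u_j^{(i)}\ln\frac zr+\big(1-u_j^{(i)}\big)\ln\frac{1-z}{1-r}\Big],\qquad \Lambda_j(t,K)=\frac1{|Z|}\int_Ze^{L_j(t,K;z)}dz .$$

We abbreviate $L_j(t,K)=L_j(t,K;x_j)$. The choices of $r$ and $Z$ are given where they are used and may depend on $j$. They always lie in a fixed compact subset of $(0,1)$, and $x_j$ always lies in $Z$ at distance at least $c$ from its endpoints. Let $n_0=\lfloor c_0h\rfloor$, where $c_0>0$ is so small that $\sum_j|L_j(t,K)|\le h/2$ whenever $K-t\le n_0$.

For large $n\ge K-t$, every bit sequence satisfies

$$\ln\Lambda_j(t,K)\ge L_j(t,K)-\tfrac12\ln n-C.\tag{2}$$

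To see this, restrict the integral to $|z-x_j|\le n^{-1/2}$ and apply Jensen's inequality. The linear term in $z-x_j$ averages to zero, and $|\partial_z^2L_j|\le Cn$.

**Lemma 1.** *Suppose that $r\notin Z$, and let*

$$\rho=\max_{z\in Z}\Big[\sqrt{zr}+\sqrt{(1-z)(1-r)}\Big]<1.$$

*Let the bits of sensor $j$ have mean $r$ up to time $t$ and mean $x_j$ afterwards. For $t'\ge0$ and $i=|t'-t|$,*

$$\mathbb E\sup_{K\ge\max(t',\,t+n_0)}\Big[\Lambda_j(t',K)\,e^{-L_j(t,K)}\Big]^{1/2}\le C(i+1)\rho^i\,h^{-1/4}.$$

*Proof:* See Appendix A. ∎

## III. Lower Bounds on the Regret

Let $\mathcal V=\mathcal A$ in Problem I and $\mathcal V=\mathcal N$ in Problem II, and put $v=|\mathcal V|$.

### A. A Family of Attacks

We draw $(x_1,\dots,x_d)$ uniformly from a cube. In Problem I, the baseline is $r=p(\theta)$. In Problem II, we fix a baseline $r$ and choose the common secure coordinate of $x$ so that $\bar x=r$. With $a_j=D(x_j\|r)$, both cases give $I(x)=\sum_{j\in\mathcal V}a_j$.

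**Lemma 2.** *The baseline and the cube can be chosen so that every resulting $x$ is an admissible attack, each $x_j$ with $j\in\mathcal V$ stays in the interior of a compact interval $Z_j\subset(0,1)\setminus\{r\}$, and the following hold.*

*(a) For $j\in\mathcal V$, $f\ge0$, $s\in\mathbb R$ and $\eta>0$,*

$$\mathbb E_x\Big[f(x_j)\,\mathbb 1\{|I(x)-a_j-s|\le\eta\}\Big]\le C\eta\int_{Z_j}f .$$

*(b) For $\ell\in\mathbb R^{\mathcal V}$ and $A,\eta\ge1$,*

$$\sum_{n_0\le n\le Ah}\mathbb P_x\big(|na_j-\ell_j|\le\eta\ \ \forall j\in\mathcal V\big)\le\begin{cases}CAh\,(\eta/h)^d&\text{in Problem I},\\ C\eta\,(\eta/h)^d&\text{in Problem II}.\end{cases}$$

*Proof:* See Appendix B. ∎

In this section, $\Lambda_j$ is formed with $r$ and $Z_j$, and $\rho$ is the largest of the corresponding constants in Lemma 1.

### B. An Exchange Property

Under a real attack, all secure sensors collect nearly equal amounts of evidence. The next lemma shows that a sum cannot enforce this equality. Write $\|\ell\|=\sum_j\ell_j$.

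**Lemma 3.** *Let $U,U'\ge1$ and $y$ be integers, and let $\gamma_j:\{0,\dots,U\}\to\mathbb R\cup\{-\infty\}$ be arbitrary. Define*

$$\mathcal E=\Big\{\ell\in\{0,\dots,U\}^{\mathcal N}:\ \|\ell\|=y,\ \sum_j\gamma_j(\ell_j)\ge0\Big\}.$$

*Let $\mathcal E^{(k)}$ be the subset in which the first $k$ secure coordinates differ pairwise by at most $U'$, so that $\mathcal E^{(1)}=\mathcal E$. For $2\le k\le N_{\mathcal S}$,*

$$|\mathcal E^{(k-1)}|\ge\frac{c\,|\mathcal E^{(k)}|^2}{U^{N-k-1}\,U'^{\,k}} .$$

*Proof:* The $k$-th secure sensor is $d+k$. By the Cauchy–Schwarz inequality, at least $|\mathcal E^{(k)}|^2/(2U+1)$ ordered pairs $\ell,\ell'\in\mathcal E^{(k)}$ satisfy $\ell_1+\ell_{d+k}=\ell'_1+\ell'_{d+k}$.

Exchange coordinates $1$ and $d+k$ between the members of such a pair. Both new vectors have sum $y$, and their first $k-1$ secure coordinates remain close. The total of all $2N$ values $\gamma_j$ is unchanged, so at least one new vector lies in $\mathcal E^{(k-1)}$. By symmetry, for at least half of the ordered pairs this holds for the vector $\ell''$ obtained from $\ell'$.

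It remains to count the pairs that produce a given $\ell''$. There are at most $2U'+1$ choices of $\ell'_{d+k}$, and each determines $\ell'$. In $\ell$, coordinates $1$ and $d+k$ are known, and each of the first $k-1$ secure coordinates has at most $2U'+1$ choices. Coordinate $2$ is determined by the sum, which leaves $N-k-2$ coordinates. Thus at most $CU'^{\,k}U^{N-k-2}$ pairs produce $\ell''$. ∎

### C. The Lower Bounds

**Theorem 1.** *In both problems,*

$$\Delta_{\rm all}\ge\frac d2\ln\ln\kappa-C,\qquad\Delta_{\rm add}\ge\Big(\frac{3v}2-1\Big)\ln\ln\kappa-C .$$

*Proof:* Let $T$ meet the false alarm constraint. We may assume $\Delta(T)\le h$. Put $c^*=d/2$ for the first bound and $c^*=3v/2-1$ for the second. Let $\mathbb P_0$ be the law under which all bits have mean $r$. This is an admissible pre-attack law.

*Step 1: A history with few false alarms.* Choose $n'$ such that $T'=\min(T,n')$ has $\mathbb E_0T'\ge\kappa/2$. Among the finitely many histories on which $T'$ has not stopped, take one that maximizes the expected remaining time to $T'$. Call its length $t_0$ and the maximum $m^*$, so that $m^*\ge\kappa/2$. Conditionally on this history,

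$$m^*\le n+m^*\,\mathbb P_0(T'>t_0+n).$$

Fix this history and restart the clock at $t_0$. The delay bound remains valid, an additive detector remains additive, and

$$\mathbb P_0(T\le n)\le2ne^{-h}\qquad(n\ge1).\tag{3}$$

*Step 2: Reduction to a tail bound.* Let $m=\lceil h\rceil$. Under a new measure $\mathbb Q$, draw $t$ uniformly from $\{0,\dots,m-1\}$ and independently draw $x$ as in Lemma 2. The bits have mean $r$ up to time $t$ and means $x_j$ afterwards. Put $Y=\sum_{j\in\mathcal V}L_j(t,\max(T,t))$. Since $J_x$ bounds the delay after every history, Wald's identity gives

$$\mathbb E_{\mathbb Q}Y=\mathbb E_{\mathbb Q}\big[I(x)(T-t)^+\big]\le h+\Delta(T).$$

It therefore suffices to prove

$$\mathbb Q(Y\le h+c^*\ln h-s)\le Ce^{-cs}\qquad(s\ge0).\tag{4}$$

For $A\ge2$, Markov's inequality and a change of measure using (3) give

$$\mathbb Q(T>t+Ah)\le C/A,\qquad\mathbb Q(Y\le y,\ T\le t+Ah)\le CAh\,e^{y-h}.\tag{5}$$

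Taking $A=2e^{s/3}$ proves (4) for $s\ge3(1+c^*)\ln h$. Taking $y=h/2$ shows that $\mathbb Q(T<t+n_0)\le Che^{-h/2}$.

For smaller $s$, fix $2\le A\le h^{1/4}$. For $j\in\mathcal V$, define the local evidence level $\ell_j(K)$ by

$$R_j(K)=\sum_{t'=0}^K\Lambda_j(t',K)\ge1,\qquad\ell_j(K)=\lfloor\ln R_j(K)\rfloor .$$

These levels serve only the analysis; the detector need not use them. Let $G$ be the event that $t+n_0\le T\le t+Ah$ and, for all $j\in\mathcal V$,

$$\big|\ell_j(T)-L_j(t,T)+\tfrac12\ln h\big|\le C\ln A,\qquad\big|\ell_j(T)-(T-t)a_j\big|\le2A\sqrt h.\tag{6}$$

Then $\mathbb Q(G^c)\le C/A$. Indeed, in the first inequality, the upper bound on $\ell_j(T)$ follows from Markov's inequality after summing Lemma 1 over $t'$, and the lower bound follows from (2). The second then follows from Kolmogorov's maximal inequality. On $G$, we have $ch\le\ell_j(T)\le CAh$.

Put $q_y=\mathbb Q(G,\ \|\ell(T)\|=y)$. We will show that

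$$q_y\le A^C\exp\Big\{c\Big[y-h-\Big(c^*-\frac v2\Big)\ln h\Big]\Big\}.\tag{7}$$

By (6), summing (7) over $y$ bounds the left side of (4) by $C/A+A^Ce^{-cs}$. The choice $A=2e^{c's}$, with $c'$ sufficiently small, proves (4) for the remaining $s$.

*Step 3: General detectors.* Let $K\le m+Ah$. Apply (2) to the $v-d$ secure sensors in $\mathcal V$, and integrate over the insecure coordinates. This gives

$$\frac1m\sum_{t\le K}\mathbb E_x\exp\sum_{j\in\mathcal V}L_j(t,K)\le\frac Cm(Ah)^{(v-d)/2}\prod_{j\in\mathcal V}R_j(K).$$

A change of measure and (3) yield $q_y\le A^Ch^{(v-d)/2}e^{y-h}$, which is (7) for $c^*=d/2$.

*Step 4: Replacing the local statistics by quantiles.* From now on, $T$ is additive. In Problem I, merge the bits and functions of the secure sensors into those of sensor $1$. These bits have the same law under $\mathbb Q$ and $\mathbb P_0$, so no likelihood ratio changes. Fix $y$ with $q=q_y>0$; then $y\ge ch$. For $\delta>0$, define

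$$\gamma_{j,K}(l)=\max\big\{\gamma:\ \mathbb P_0\big(\ell_j(K)=l,\ g_{j,K}\ge\gamma\big)\ge\delta e^{-l}\big\},$$

with $\max\emptyset=-\infty$. The event $B=\{\ell_j(K)=l,\ g_{j,K}>\gamma_{j,K}(l)\}$ has $\mathbb P_0(B)<\delta e^{-l}$.

Condition on $(t,x)$, with $n=K-t\in[n_0,Ah]$. Each $L_i(t,K)$ is an affine function of a binomial count, with slope bounded away from zero. Hence

$$L_i(t,K)\text{ lies in a given interval of length }C\ln A\text{ with probability at most }A^Ch^{-1/2}.\tag{8}$$

By (6), the event $G\cap B\cap\{T=K,\ \|\ell(K)\|=y\}$ requires three things.

1. The event $B$ occurs. This has probability $\mathbb E_0[e^{L_j(t,K)};B]$.
2. The sum $\sum_{i\in\mathcal V\setminus\{j\}}L_i(t,K)$ lies in a given interval of length $C\ln A$. This is independent of $B$ and has probability at most $A^Ch^{-1/2}$.
3. The attack satisfies $|I(x)-a_j-(y-l)/n|\le CAh^{-1/2}$.

Average over $x$ using Lemma 2(a), and then over $t$. The $\mathbb Q$-probability of the event is at most

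$$A^Ch^{-2}\,\mathbb E_0[R_j(K);B]\le A^Ch^{-2}\delta .$$

There are at most $CA^2h^2$ relevant triples $(j,K,l)$. With $\delta=qA^{-C}$ for a large enough $C$, their total probability is at most $q/2$. On the rest of $G\cap\{\|\ell(T)\|=y\}$,

$$\sum_j\gamma_{j,T}(\ell_j(T))\ge\sum_jg_{j,T}\ge0 .$$

Let $U=\lceil CAh\rceil$ and, for $K\le m+Ah$, let

$$\mathcal E_K=\Big\{\ell\in\{0,\dots,U\}^{\mathcal V}:\ \|\ell\|=y,\ \sum_j\gamma_{j,K}(\ell_j)\ge0\Big\}.$$

We have shown that

$$\mathbb Q\big(G,\ \ell(T)\in\mathcal E_T\big)\ge q/2.\tag{9}$$

*Step 5: The sets $\mathcal E_K$ are large.* We claim that

$$\sum_K|\mathcal E_K|\ge q^CA^{-C}h^v.\tag{10}$$

Fix $K$ and $\ell$. By (6), by (8) for each sensor, and by Lemma 2(b) with $\eta=2A\sqrt h$,

$$\mathbb Q\big(G,\ T=K,\ \ell(K)=\ell\big)\le\begin{cases}A^Ch^{-d}&\text{in Problem I},\\ A^Ch^{-(N+d+1)/2}&\text{in Problem II}.\end{cases}$$

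In Problem I, this and (9) prove (10).

In Problem II, the secure coordinates of $\ell(T)$ differ on $G$ by at most $U'=\lceil4A\sqrt h\,\rceil$. In the notation of Lemma 3, set

$$\sigma_k=h^{-N+(k-1)/2}\sum_K|\mathcal E_K^{(k)}| .$$

Since $N-(N_{\mathcal S}-1)/2=(N+d+1)/2$, (9) gives $\sigma_{N_{\mathcal S}}\ge qA^{-C}$. Lemma 3 and the Cauchy–Schwarz inequality over $K$ give $\sigma_{k-1}\ge A^{-C}\sigma_k^2$. Hence $\sigma_1\ge q^CA^{-C}$, which is (10).

*Step 6: Counting false alarms.* For $\ell\in\mathcal E_K$, consider the event that $\ell_j(K)=\ell_j$ and $g_{j,K}\ge\gamma_{j,K}(\ell_j)$ for every $j\in\mathcal V$. By additivity, it implies $T\le K$. By independence of the sensors, its $\mathbb P_0$-probability is at least $\delta^ve^{-y}$. For fixed $K$, these events are disjoint. Let $X$ count the times $K$ with $T\le K\le m+Ah$ and $\|\ell(K)\|=y$. By (10),

$$\mathbb E_0X\ge q^CA^{-C}h^ve^{-y}.\tag{11}$$

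We next show that these times do not form long clusters. The likelihood ratio of one bit is affine in $z$. Thus $R_j(K+1)-1$ equals $R_j(K)$ times the likelihood ratio of the new bit at some $\mathcal F_K$-measurable point of $Z_j$. It follows that

$$\mathbb E_0\big[R_j(K+1)^{1/2}\mid\mathcal F_K\big]\le1+\rho R_j(K)^{1/2}.$$

Iterate this inequality, and use independence of the sensors and $R_j\ge1$. On $\{\|\ell(K)\|=y\}$, we obtain

$$\mathbb P_0\big(\|\ell(K+i)\|=y\mid\mathcal F_K\big)\le e^{-y/2}\prod_{j\in\mathcal V}\big[C+\rho^iR_j(K)^{1/2}\big]\le Ce^{-y/2}+C\rho^i .$$

Because $y\ge ch$, the sum of these bounds over $i\le m+Ah$ is at most $C$. Conditioning on the first time counted by $X$ and using (3) gives

$$\mathbb E_0X\le C\,\mathbb P_0(T\le m+Ah)\le CAh\,e^{-h}.$$

Together with (11), this yields $q^C\le A^C\exp\{y-h-(v-1)\ln h\}$. This is (7) for $c^*=3v/2-1$. ∎

The additive bound in Theorem 1 also holds for the first alarm among any fixed number of additive detectors, such as the detectors at the $N$ nodes of a consensus network. In Step 4, one selects a sum that triggers on a fixed fraction of $q_y$, and the rest of the proof is unchanged.

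## IV. Detectors Attaining the Lower Bounds

### A. False Alarm Period and Delay

Summing tail probabilities shows that $\mathbb E_\infty T\ge\kappa$ whenever

$$\mathbb P_\infty(T\le n)\le\frac14+\frac n{4\kappa}\qquad(n\ge0).\tag{12}$$

Let $I_{\min}=\min_xI(x)>0$ and $n_1=\lceil16h/I_{\min}\rceil$.

**Lemma 4.** *Fix an attack $x$ after a history of length $t$. Suppose that the random walk $S_n=\sum_{j\in\mathcal V}L_j(t,t+n)$ has drift $I'\ge I_{\min}/2$. Let $h\le H\le3h$, and let $\zeta\ge0$ be a random variable with $\mathbb E\zeta\le C$. Suppose that $T\le t+n$ whenever $n_0\le n\le n_1$ and $S_n\ge H+\zeta$. Then*

$$\mathbb E\min\{(T-t)^+,n_1\}\le\frac{H+C}{I'},\qquad\mathbb P(T>t+n_1)\le\frac Ch .$$

*Proof:* Let $\sigma=\min\{(T-t)^+,n_1\}$. The steps are bounded and $S_n\le h/2$ for $n\le n_0$, so $S_\sigma\le H+\zeta+C$. Wald's identity gives the first bound. If $T>t+n_1$, then $\zeta>h$ or $S_{n_1}<4h$. Since $\mathbb ES_{n_1}\ge8h$, the inequalities of Markov and Chebyshev give the second. ∎

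We combine this lemma with a restart argument. Suppose that after every history there is an $n\ge1$ with $\mathbb E\min\{(T-t)^+,n\}\le a$ and $\mathbb P(T>t+n)\le C/h$. Bits observed after the attack can be counted as part of a longer history. Iterating gives $J_x(T)\le a/(1-C/h)$, which is $a+O(1)$ when $a=O(h)$.

### B. Known Common Parameter

**Theorem 2.** *In Problem I,*

$$\Delta_{\rm all}=\frac{N_{\mathcal A}}2\ln\ln\kappa+O(1),\qquad\Delta_{\rm add}=\Big(\frac{3N_{\mathcal A}}2-1\Big)\ln\ln\kappa+O(1).$$

*Proof:* By Theorem 1, only the upper bounds are needed. Take $r=p(\theta)$ and an interval $Z\subset(r,1)$ containing all possible $x_j$, $j\in\mathcal A$, in its interior. Define

$$W_j(K)=\max_{0\le n\le\min(K,n_1)}\ln\Lambda_j(K-n,K).\tag{13}$$

Without an attack, $\Lambda_j(K-n,K)$ is a mean-one martingale in $n$. Ville's maximal inequality gives $\mathbb P_\infty(W_j(K)\ge w)\le e^{-w}$. Comparison with a sum of independent exponential variables gives

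$$\mathbb P_\infty\Big(\sum_{j\in\mathcal A}W_j(K)\ge w\Big)\le Cw^{d-1}e^{-w}\qquad(w\ge1).\tag{14}$$

The additive detector that stops when this sum reaches $h+(d-1)\ln h+C$ therefore satisfies (12). By (2), Lemma 4 applies with $\zeta=0$, $I'=I(x)$ and $H=h+(3d/2-1)\ln h+C$. The restart argument gives the bound on $\Delta_{\rm add}$.

For $\Delta_{\rm all}$, replace $\Lambda_j$ in (13) by $\prod_{j\in\mathcal A}\Lambda_j$ and use the threshold $h+\ln4$. Ville's inequality gives (12), and Lemma 4 applies with $H=h+\frac d2\ln h+C$. ∎

The statistics (13) have bounded increments. By the geometric-series estimate of [1, Lemma 1], running consensus with one round per sample tracks their sum to within a constant. The additive regret in Theorem 2 is thus attained at every node.

### C. Unknown Common Parameter

**Theorem 3.** *In Problem II, uniformly in the secure time $M$,*

$$\Delta_{\rm all}=\frac{N_{\mathcal A}}2\ln\ln\kappa+O(1),\qquad\Delta_{\rm add}=\Big(\frac{3N}2-1\Big)\ln\ln\kappa+O(1).$$

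*Proof:* Again only the upper bounds are needed. Our detectors ignore the secure period. Let $Z$ contain all possible $x_j$, $j\in\mathcal N$, in its interior. Sensor $N$ is secure, so $\delta_0=\min_x(x_1-x_N)>0$. Put

$$n_2=\lceil\sqrt h\,\rceil,\qquad K_0=\lceil h^3\rceil,\qquad K_1=K_0+2N+n_1 .$$

Let $\hat p_j$ be the mean of the first $K_0$ bits of sensor $j$, and let $r_j$ be the point of $Z$ nearest to $\hat p_j$. Sensor $j$ forms $W_j$ in (13) with its own baseline $r_j$. The detector applies at most one rule at each time.

1. At time $K_0+2j-1$, for $j\in\mathcal N$, stop if $\hat p_j-\hat p_1\ge3/h$. At time $K_0+2j$, stop if $\hat p_1-\hat p_j\ge3/h$.
2. At all other times $K\in[n_2,K_1]$, stop if $\sum_{i=K-n_2+1}^K\big(u_1^{(i)}-u_N^{(i)}\big)\ge n_2\delta_0/2$.
3. At times $K>K_1$, stop if $\sum_{j\in\mathcal N}W_j(K)\ge h+(N-1)\ln h+C$.

Each rule thresholds one sum of local statistics, so the detector is additive.

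*False alarms.* Let all bits have any mean $p\in(0,1)$. By Hoeffding's inequality, with probability at least $1-2Ne^{-2h}$ we have $|\hat p_j-p|\le1/h$ for all $j$. On this event, Rule 1 does not stop. Rule 2 ever stops with probability at most $K_1e^{-c\sqrt h}=o(1)$.

For $z\in Z$, we have $(\hat p_j-r_j)(z-r_j)\le0$. Given $\mathcal F_{K_0}$ and on the above event, the likelihood ratio of a later bit thus has mean

$$1+\frac{(p-r_j)(z-r_j)}{r_j(1-r_j)}\le1+\frac Ch .$$

Hence $(1+C/h)^{-n}\Lambda_j(K-n,K)$ is a supermartingale in $n\le n_1$ for every $K>K_1$. Conditionally, the $W_j(K)$ are independent with tails at most $Ce^{-w}$. The bound (14) therefore holds for all $N$ sensors with $N$ in place of $d$, and (12) follows.

*Delay.* If $t<K_1-n_2$, Rule 2 is applied to post-attack bits within $n_2+2N=o(h)$ steps. It fails to stop with probability at most $e^{-c\sqrt h}$.

If $t\ge K_1-n_2$ and $T>t$, the history has passed Rule 1, so $|r_j-r_1|\le3/h$. By (1),

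$$I'=\sum_jD(x_j\|r_j)\ge I(x)-C/h .$$

Since $n_0>n_2$, Rule 3 is in force from time $t+n_0$. By (2), Lemma 4 applies with $\zeta=0$ and $H=h+(3N/2-1)\ln h+C$. The restart argument combines the two cases and gives the bound on $\Delta_{\rm add}$.

*The centralized detector.* Use the baseline $r_1$ at all sensors, and replace the condition in Rule 3 by

$$\max_{0\le n\le n_1}\ln\int\exp\Big\{\sum_{j\in\mathcal N}L_j(K-n,K;z_j)\Big\}\sqrt h\,e^{-h(\bar z-r_1)^2}dz\ \ge\ h+C .$$

The integral is over the $d+1$ free coordinates of the vectors $z\in Z^N$ whose secure coordinates are equal. The weight has total mass at most $C$, so the supermartingale argument again gives (12).

Put $\omega=(\bar x-r_1)^2$. Jensen's inequality on a cube of half-width $h^{-1/2}$ around $x$ shows that, for $n\le n_1$, the statistic at time $t+n$ is at least $S_n-\frac d2\ln h-h\omega-C$. Lemma 4 therefore applies with

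$$H=H_0+h\omega\le H_0(1+\omega),\qquad H_0=h+\tfrac d2\ln h+C .$$

By (1), Pinsker's inequality and $I(x)\le N\ln2$, we have $I'\ge I(x)(1+\omega)$. Thus $H/I'\le H_0/I(x)$, and the restart argument completes the proof. ∎

The secure time does not appear in Theorem 3 because Lorden's criterion includes histories that suggest the baseline $\bar x$. After such a history, every sensor with $x_j\neq\bar x$ sees an apparent change, including the secure ones. Their evidence is needed for the optimal first-order delay. A centralized detector uses the fact that they share one mean and one change time, whereas an additive detector cannot.

### D. Removing the Loss with Three Sums

We return to Problem I, with $r$ and $Z$ as in Theorem 2 and $\rho$ as in Lemma 1. Put $\epsilon=\ln(1/\rho)$. At time $K$, sensor $j\in\mathcal A$ estimates the age of the attack by

$$\hat n_j\in\arg\max_{0\le n\le\min(K,n_1)}\big[\ln\Lambda_j(K-n,K)-\epsilon n\big].$$

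From the three sums $\sum_j\ln\Lambda_j(K-\hat n_j,K)$, $\sum_j\hat n_j$ and $\sum_j\hat n_j^2$, the network forms

$$\Phi_K=\sum_{j\in\mathcal A}\ln\Lambda_j(K-\hat n_j,K)-d\ln(1+V),\qquad V=\sum_j\hat n_j^2-\frac1d\Big(\sum_j\hat n_j\Big)^2 .$$

**Theorem 4.** *For a sufficiently large constant $C$, the detector $T=\min\{K:\Phi_K\ge\ln\kappa+C\}$ meets the false alarm constraint of Problem I and has $\Delta(T)=\Delta_{\rm all}+O(1)$.*

*Proof:* Write $\hat n_j=n+o_j$ with $\min_jo_j=0$. Then $V$ depends only on the offset vector $o$, and $V\ge\frac12\max_jo_j^2$. Without an attack, $\prod_j\Lambda_j(K-n-o_j,K)$ is a mean-one martingale in $n$ for each fixed $o$. Ville's inequality and a union bound give

$$\mathbb P_\infty(\Phi_K\ge w)\le e^{-w}\sum_o\big(1+V(o)\big)^{-d}\le Ce^{-w}.$$

This proves (12).

Now consider an attack after any history of length $t$. Let $K=t+n$ with $n_0\le n\le n_1$, and put $e_j=\hat n_j-n$. The definition of $\hat n_j$ gives

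$$\ln\Lambda_j(K-\hat n_j,K)\ge\ln\Lambda_j(t,K)+\epsilon e_j.\tag{15}$$

Since $V\le\sum_je_j^2$, we have $d\ln(1+V)\le\epsilon\sum_j|e_j|+C$. With (2) and (15), this gives

$$\Phi_{t+n}\ge S_n-\frac d2\ln h-C-\zeta,\qquad\zeta=2\epsilon\sum_j\max_{n_0\le n\le n_1}(-e_j)^+ .$$

If $e_j=-i<0$ for some such $n$, then (2) and (15) imply

$$\Lambda_j(t+i,K)\,e^{-L_j(t,K)}\ge c\rho^ih^{-1/2}.$$

This inequality involves only bits after time $t$. By Lemma 1 and Markov's inequality, it holds for some such $K$ with probability at most $C(i+1)\rho^{i/2}$, whatever the history. Hence $\mathbb E\zeta\le C$. Lemma 4 and the restart argument give $\Delta(T)\le\frac d2\ln h+C$, and Theorem 1 completes the proof. ∎

Theorem 4 shows that each sensor may search for its own attack time without loss at this order, provided that the network compares the answers. On a fixed connected graph, the sums in Theorems 3 and 4 can be delivered exactly along a spanning tree. The latency is constant and affects only the $O(1)$ terms.

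## V. Conclusions

We have determined, up to a bounded term, the best regret attainable by thresholding a sum of local statistics in one-bit attack detection. Compared with centralized detection, the unavoidable loss is $(N_{\mathcal A}-1)\ln\ln\kappa$ when the common parameter is known. It is $(N_{\mathcal A}-1+\frac32N_{\mathcal S})\ln\ln\kappa$ when the parameter is unknown. In the first case, two additional sums remove the loss. The results concern Lorden's criterion for a fixed network as $\kappa\to\infty$, and the bounded terms have not been evaluated.

## Appendix A: Proof of Lemma 1

We drop the index $j$. For $t'\ge t$, the sequence $X_n=\Lambda(t',t'+n)e^{-L(t',t'+n)}$ is a nonnegative martingale that depends only on bits after $t'$. Let $\beta_{n,z}$ be the binomial probability mass function. Since $\int_0^1\beta_{n,z}(k)\,dz=1/(n+1)$,

$$\mathbb EX_n^{1/2}=\sum_k\Big[\frac{\beta_{n,x}(k)}{|Z|}\int_Z\beta_{n,z}(k)\,dz\Big]^{1/2}\le\frac C{\sqrt{n+1}}\sum_k\beta_{n,x}(k)^{1/2}\le\frac C{(n+1)^{1/4}} .$$

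The last step is the Cauchy–Schwarz inequality with weights $1+(k-nx)^2/(n+1)$. Integrating Ville's inequality, applied from time $n$, gives

$$\mathbb E\sup_{n'\ge n}X_{n'}^{1/2}\le2\,\mathbb EX_n^{1/2}\le C(n+1)^{-1/4}.\tag{16}$$

If $t'=t+i$, then $\Lambda(t',K)e^{-L(t,K)}=e^{-L(t,t')}X_{K-t'}$. The factors are independent, and $\mathbb Ee^{-L(t,t')/2}\le\rho^i$. Apply (16) with $n=(n_0-i)^+$, and use $(n+1)(i+1)\ge n_0$.

If $t'=t-i$, then $\Lambda(t',K)\le\Lambda(t,K)\sup_{z\in Z}e^{L(t',t;z)}$. The supremum is independent of the bits after $t$, and

$$\mathbb E\sup_{z\in Z}e^{L(t',t;z)/2}=\sum_{k=0}^i\sup_{z\in Z}\big[\beta_{i,z}(k)\beta_{i,r}(k)\big]^{1/2}\le(i+1)\rho^i .$$

Combining this with the case $t'=t$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Write $a(z)=D(z\|r)$. Its derivative $a'(z)=\ln\frac{z(1-r)}{r(1-z)}$ is strictly increasing and vanishes only at $r$.

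*Problem I.* Take the cube $[p(\theta+b),p(\theta+\bar b)]^d$, on which $a'(x_j)\ge c$. For (a), integrate first over an insecure coordinate other than $j$. For (b), each value of $n$ confines every $x_j$ to an interval of length $C\eta/h$.

*Problem II.* The admissible attacks have nonempty interior in the $(d+1)$-dimensional space of vectors with equal secure coordinates. Choose an interior point with $x_1\ne x_2$ and $x_j\ne\bar x$ for all $j$, and set $r=\bar x$. On $\{\bar x=r\}$, the free coordinates are $x_1,\dots,x_d$.

Let $\varphi=a/a'$. We claim that a small move within $\{\bar x=r\}$ ensures

$$\sum_{j\in\mathcal N}\varphi(x_j)\ne0.\tag{17}$$

Otherwise, increasing $x_1$ and decreasing $x_2$ at equal rates would give $\varphi'(x_1)=\varphi'(x_2)$ on an open set of pairs. Then $\varphi$ would be affine on an interval. It is real analytic on $(0,1)$, with a removable singularity at $r$, so it would be affine everywhere. This is impossible, because $\varphi$ is not identically zero and tends to $0$ at both endpoints.

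Take a small cube around a point satisfying (17). For (a), it suffices by Fubini's theorem to find a direction that fixes $x_j$ and along which $I(x)-a_j$ has derivative bounded away from zero.

- If $j\in\mathcal A$, increase another insecure coordinate $x_k$, with the secure coordinate compensating. The derivative is $a'(x_k)-a'(x_N)>0$.
- If $j\in\mathcal S$, increase $x_1$ and decrease $x_2$ at equal rates. The derivative is $a'(x_1)-a'(x_2)\ne0$.

For (b), let $\psi(x)=(a_j/I(x))_{j\in\mathcal N}$. Suppose that a tangent vector $\xi$, with $\sum_j\xi_j=0$, lies in the kernel of the differential of $\psi$ at the center of the cube. Then $a'(x_j)\xi_j=\lambda a_j$ for some $\lambda$ and all $j$. Hence $\lambda\sum_j\varphi(x_j)=0$, and (17) forces $\lambda=0$ and $\xi=0$. On a sufficiently small cube, therefore, $|x-x'|\le C|\psi(x)-\psi(x')|$.

If $(n,x)$ and $(n',x')$ both satisfy the inequalities in (b), then $|\psi(x)-\psi(x')|\le C\eta/h$, since $nI(x)\ge ch$. All such $x$ thus lie in a set of probability at most $C(\eta/h)^d$. For each $x$, at most $C\eta$ values of $n$ qualify. ∎
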